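# The Price of Tractability in Bayesian Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Inverse Reinforcement Learning (BIRL) infers a reward function from a prior and the actions of a fallible expert. Its original polynomial-time guarantee covers only evidence too weak to move the posterior far from the prior. In this paper we determine how much data an efficient learner needs in order to do as well as exact Bayesian inference. Suppose there are $k$ actions, the discount factor is $\gamma$, and a demonstration continues after each step with probability $\lambda$. Let

$$\theta=\max\Big\{1,\ \frac{\log(k/\lambda)}{\log(1/\gamma^{2})}\Big\}.$$

We give a polynomial-time algorithm that matches exact inference on $n$ demonstrations by using $n^{\theta}$ of them, up to a factor polynomial in the number of states, the inverse accuracy and $\log n$. It works in every MDP, for every fixed confidence in the expert. If one-way functions exist in $\mathrm{NC}^1$, no smaller exponent is possible, even when the prior and the expert model are exactly correct. BIRL therefore has a computational phase transition at $k\gamma^2=\lambda$.

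## 1 Introduction

We study the following problem. **Determine** a reward estimate, or a policy, whose expected loss is within $\epsilon$ of that of exact Bayesian inference from $n$ demonstrations. **Given** 1) a Markov Decision Process with $N$ states; 2) a prior on its rewards; 3) $m$ demonstrations; 4) polynomial time. How large must $m$ be?

The question comes from [Ramachandran and Amir, 2007], who introduced BIRL and reduced both *reward learning* and *apprenticeship learning* to computing a posterior mean. They showed that their sampler, `PolicyWalk`, mixes rapidly when rewards have size $O(1/N)$, and suggested that rescaling removes this condition. However, rescaling the rewards also rescales the expert's confidence. Their proof bounds the variation of the entire log-likelihood by a constant, so it covers only posteriors within a constant factor of the prior.

In this paper we show that the answer is $m\approx n^\theta$. When $k\gamma^2\le\lambda$, efficiency costs only a multiplicative factor in data. When $k\gamma^2>\lambda$, it costs a power. If the discount is read as a survival probability, so that $\lambda=\gamma$, the transition is at $\gamma=1/k$. With four actions and $\lambda=\gamma=0.95$, the exponent is about 14.

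The cause is a particular feature of the BIRL likelihood: the expert makes mistakes, but evaluates actions as though it will never make another. A region that lies $\ell$ correct steps away shifts its present choice by about $\gamma^\ell$, which is detectable from $\gamma^{-2\ell}$ demonstrations. Yet the expert may reach that region only once in $(k/\lambda)^\ell$ demonstrations. Between these two sample sizes, the learner sees the outcome of the expert's planning without seeing the choices that were planned. We show that such an outcome can be a ciphertext, and that nothing forces a larger exponent.

Our algorithm reduces BIRL to Bayesian linear regression. This has several advantages. It needs no assumption that the expert covers the state space or that the reward is identifiable. The reduction does not depend on the prior. The guarantee also holds for an apprentice whose dynamics differ from the expert's, a case raised as an open question in the original paper.

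Section 2 fixes notation, and Section 3 gives the model and the main theorem. Section 4 develops the reduction, and Section 5 applies it to the two learning tasks. Section 6 proves the lower bounds. Sections 7 and 8 cover related work and open questions.

## 2 Preliminaries

An MDP $(S,A,T,\gamma)$ has $N$ states, $k\ge2$ actions and discount $\gamma\in(0,1)$. A *reward function* is a vector $R\in[-1,1]^S$. Policies are stationary and may be stochastic. We write $T^\pi$ for the transition matrix of $\pi$, and $\pi_0$ for the uniform policy.

We also fix a *continuation probability* $\lambda\in(0,1)$ and a *confidence* $\alpha>0$. The numbers $k,\gamma,\lambda,\alpha$ are rational constants. The letter $C$ denotes a constant depending only on them, which may change from line to line. Put

$$W=\frac{2}{1-\gamma},\qquad p=\frac{e^{-\alpha W}}{k}.$$

The exponent $\theta$ is the least number $\theta\ge1$ such that

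$$k\gamma^{2\theta}\le\lambda. \tag{1}$$

For an auxiliary reward $r:S\times A\to\mathbb R$, let

$$Q^\pi[r](s,a)=\sum_{t\ge0}\gamma^t\,E^\pi[r(s_t,a_t)\mid s_0=s,a_0=a],$$

and define $V^\pi[r]$, $Q^*[r]$ and $V^*[r]$ as usual. The *advantage* $U^\pi[r]=Q^\pi[r]-V^\pi[r]$ is linear in $r$. For a reward function $R$ we have $|U^\pi[R]|\le W$.

A *shaping* of $r$ is a reward $r(s,a)+\gamma\sum_{s'}T(s,a,s')\phi(s')-\phi(s)$. By telescoping, shaping subtracts $\phi(s)$ from every $Q^\pi(s,a)$ and from $Q^*(s,a)$ [Ng *et al.*, 1999]. It therefore preserves all advantages and optimal policies. Both $U^\pi[R]$ and the *gap function* $G_R=Q^*[R]-V^*[R]$ are shapings of $R$.

The *occupancy measure* of $\pi$ from a start distribution $\mu'$ is $d=\sum_t\lambda^t\mu'(T^\pi)^t$. It has mass $1/(1-\lambda)$ and satisfies

$$\lambda^t\,d\,(T^\pi)^t\le d\qquad\text{for all }t\ge0. \tag{2}$$

For $f:S\times A\to\mathbb R$, write $|f|(s)=\max_a|f(s,a)|$ and

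$$\|f\|_d=\Big(\sum_s d(s)\,|f|(s)^{2\theta}\Big)^{1/(2\theta)}.$$

**Lemma 1.** *Let $d$ be an occupancy measure of a policy $\pi\ge p/3$, and let $\pi'$ be a policy with $\pi'\le\rho\pi$. Put $f_t(s,a)=E^{\pi'}[f(s_t,a_t)\mid s_0=s,a_0=a]$. Then*

$$\|f_t\|_d\le C(\rho/\lambda)^{t/(2\theta)}\|f\|_d.$$

*The same holds with any exponent at least 1 in place of $2\theta$.*

*Proof.* Jensen's inequality and a change of measure give $|f_t|^{2\theta}\le(3/p)\,\rho^t\,(T^\pi)^t|f|^{2\theta}$ at every state. Sum against $d$ and use (2). □

We describe algorithms in real arithmetic. All our estimates tolerate exponentially small rounding errors.

## 3 The Price of Tractability

### 3.1 Episodes from the Expert

The expert follows the Boltzmann policy

$$B_R(a\mid s)=\frac{e^{\alpha Q^*[R](s,a)}}{\sum_{a'}e^{\alpha Q^*[R](s,a')}}. \tag{3}$$

Note that $B_R\ge p$. Ramachandran and Amir treat the denominator as a constant. We keep its dependence on $R$, as in [Bajgar *et al.*, 2024], so that the likelihood is the actual probability of the evidence.

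A demonstration, or *episode*, starts from a known distribution $\mu$ and stops after each action with probability $1-\lambda$. The learner sees all its states and actions. Episodes are independent given $R$. Let $d_R$ be the occupancy measure of $B_R$ from $\mu$. Then $d_R(s)$ is the expected number of visits to $s$ in an episode, and the last state of an episode has law $(1-\lambda)d_R$.

### 3.2 Priors and Losses

A prior is *admissible* if $R=\Phi w$, where the rows of $\Phi$ have $\ell_1$ norm at most 1 and $w\in[-1,1]^D$ has density proportional to $e^{-F}$. Here $F$ is convex, Lipschitz and efficiently computable, and $D$ and the Lipschitz constant count towards the input size. Examples are the uniform prior and truncated Gaussian and Laplacian priors, on either states or features.

For a distribution $\nu$ on $S$, the losses for the two tasks are

$$L_{reward}=\sum_s\nu(s)\big(R(s)-\hat R(s)\big)^2,\qquad L_{policy}=\sum_s\nu(s)\big(V^*[R](s)-V^\pi[R](s)\big).$$

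We may assume that $\hat R\in[-1,1]^S$. The values in $L_{policy}$ are taken in the apprentice's environment, which may have any known transition function on $S$. For either loss, $\mathrm{OPT}(n)$ is the least expected loss achievable from $n$ episodes with unlimited computation, when $R$ is drawn from the prior.

A learner *attains exponent $t$* if the following holds for some constant $c$. For every MDP, $\mu$, $\nu$, admissible prior, $n$ and $\epsilon\in(0,\frac12]$, it uses at most $(N/\epsilon)^c\,n^t$ episodes, runs in time polynomial in the input size, $n$ and $1/\epsilon$, and has expected loss at most $\mathrm{OPT}(n)+\epsilon$.

**Theorem 1.** *For both losses, every exponent $t>\theta$ is attainable. If there is a one-way function in uniform $\mathrm{NC}^1$, then no exponent $t<\theta$ is attainable.*

The first half is unconditional and follows from Theorem 3. The second is proved in Section 6. Its assumption is implied, for example, by the average-case hardness of factoring.

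## 4 Reduction to Linear Regression

A *linear experiment* produces a transcript of vectors $Y_i=M_iR+\sigma_i\xi_i$, with independent standard Gaussian $\xi_i$. The matrix $M_i$, the noise level $\sigma_i$ and the decision to stop are determined by the earlier outputs. The likelihood of such a transcript is log-concave in $R$. We will construct a linear experiment that is at least as informative as $n$ episodes and can be simulated from about $n^\theta$ episodes.

Choose a constant $\delta\in(0,1)$ with $\lambda^{1-\delta}e^{\alpha W\delta}<1$, and set

$$\Lambda=\lceil C_0N\epsilon^{-1}\log(2n)\rceil,\qquad \sigma_{\rm c}=\Lambda^{-4},\qquad\sigma_{\rm f}=\Lambda^{-4}n^{-1/2},$$

$$\tau=\Lambda^{-1}(\sigma_{\rm f}/\Lambda^2)^{2\theta},\qquad m=\lceil\Lambda^{2+14\theta/\delta}/\tau\rceil=n^\theta\Lambda^{O(1)}.$$

Here $\sigma_{\rm c}$ and $\sigma_{\rm f}$ are coarse and fine noise levels. The constant $C_0$ is sufficiently large, and the constants $C$ do not depend on it. In particular $N\le\Lambda$ and $\max(\gamma,\lambda)^\Lambda\le\tau/2$.

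### 4.1 Linear Measurements

The expert's policy determines the gap function, and the gap function determines linear functions of $R$:

$$G_R(s,a)=\frac1\alpha\log\frac{B_R(a\mid s)}{\max_{a'}B_R(a'\mid s)},\qquad U^\pi[G_R]=U^\pi[R]. \tag{4}$$

Keep only the last state-action pair of each of $m$ episodes. Let $\beta(a\mid s)$ be the larger of $p$ and the empirical frequency of $a$ at $s$, with $\beta=1/k$ at states that do not occur. Define $\hat G$ by substituting $\beta$ for $B_R$ in (4), and put $\Delta=\hat G-G_R$.

**Lemma 2.** *We have $|\Delta|\le C$ and $E\sum_sd_R(s)|\Delta|(s)^2\le CN/m$.*

*Proof.* The map from $B_R(\cdot\mid s)$ to $G_R(s,\cdot)$ in (4) is bounded and Lipschitz on $[p,1]^k$. So if $s$ occurs $m_s$ times, then $E[\,|\Delta|(s)^2\mid m_s]\le C/(m_s+1)$. The count $m_s$ is binomial, which gives $E[1/(m_s+1)]\le1/(m(1-\lambda)d_R(s))$. Sum over the states with $d_R(s)>0$. □

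We use two subroutines. `Measure`$(\mu',\pi,\sigma)$ computes the occupancy measure $d$ of $\pi$ from $\mu'$ and returns

$$Y(s,a)=d(s)^{1/(2\theta)}\,U^\pi[\hat G](s,a)+\sigma\,\xi(s,a),$$

with fresh standard Gaussian noise $\xi$. `Decode`$(Y)$ forms the pessimistic reward

$$r(s,a)=\max\Big\{-W,\ \frac{Y(s,a)-\sigma\Lambda}{d(s)^{1/(2\theta)}}\Big\},$$

with $r=-W$ where $d(s)=0$. It returns the policy $\hat B(a\mid s)\propto e^{\alpha Q^*[r](s,a)}$.

A measurement is *ideal* if $G_R$ is used in place of $\hat G$. By (4), its mean is then linear in $R$. It is *typical* if all $|\xi(s,a)|\le\Lambda$. In a typical ideal measurement, the error $u=U^\pi[R]-r$ is nonnegative and satisfies $d(s)^{1/(2\theta)}u(s,a)\le2\sigma\Lambda$. Hence

$$0\le u\le2W,\qquad\|u\|_d\le2\sigma\Lambda^{3/2}. \tag{5}$$

The next lemma is the step that fixes the value of $\theta$.

**Lemma 3.** *Suppose $u=U^\pi[R]-r$ satisfies $0\le u\le2W$, and let $\hat B\propto e^{\alpha Q^*[r]}$. Then $|\log(\hat B/B_R)|\le C$. Moreover, for every occupancy measure $d'$ of $\pi_0$ or of $B_R$,*

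$$\|\log(\hat B/B_R)\|_{d'}\le C\big(\Lambda\|u\|_{d'}+\gamma^\Lambda\big).$$

*Proof.* Write $U=U^\pi[R]$, and let $\pi^*$ be a deterministic optimal policy for $R$. Since $U$ is a shaping of $R$, the policy $\pi^*$ is optimal for $U$, and $B_R\propto e^{\alpha Q^*[U]}$. Since $r\le U$,

$$0\le Q^*[U]-Q^*[r]\le Q^{\pi^*}[U]-Q^{\pi^*}[r]=\sum_t\gamma^tu_t,$$

where $u_t$ is defined as in Lemma 1 with $\pi'=\pi^*$. It follows that

$$|\log(\hat B/B_R)|\le\alpha\sum_t\gamma^t|u_t|\le C.$$

An optimal action is a most likely action of the expert, so $\pi^*\le kB_R$. Also $\pi^*\le k\pi_0$. In both cases Lemma 1 and (1) give

$$\gamma^t\|u_t\|_{d'}\le C\,(k\gamma^{2\theta}/\lambda)^{t/(2\theta)}\|u\|_{d'}\le C\|u\|_{d'}.$$

Use this bound for $t<\Lambda$, and use $|u_t|\le2W$ for $t\ge\Lambda$. □

### 4.2 Choosing the Measurements

We would like to measure along the expert's own policy, since that is where $\hat G$ is accurate. But a measurement matrix chosen directly from the data would carry information about $R$, and the likelihood would no longer be Gaussian. The algorithm `Linearize` (Figure 1) therefore learns a rough copy of the expert from earlier measurements alone.

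For $K\subseteq S$ and $s\notin K$, let $\mathrm{exit}(s)$ be the probability that an episode of the current policy $\pi$, started from $\mu$, visits a state outside $K$ and that the first such state is $s$. It is found by solving a linear system.

> **Algorithm** `Linearize`(MDP, $\mu$, $n$, $\epsilon$, episodes)
>
> 1. Compute $\hat G$ from the episodes.
> 2. Set $K:=\emptyset$ and $\pi:=\pi_0$.
> 3. While some $s\notin K$ has $\mathrm{exit}(s)\ge\tau$, take the first such $s$ and
>    - (a) set $Y:=$ `Measure`(point mass at $s$, $\pi_0$, $\sigma_{\rm c}$);
>    - (b) set $\pi(\cdot\mid s):=$ `Decode`$(Y)(\cdot\mid s)$ and add $s$ to $K$.
> 4. Set $Y_{\rm f}:=$ `Measure`$(\mu,\pi,\sigma_{\rm f})$.
> 5. Return the transcript of all measurements.

Figure 1: The reduction to linear regression.

There are at most $N+1$ measurements, and the running time is polynomial. The *ideal run*, in which every measurement is ideal, is a linear experiment.

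**Lemma 4.** *In the ideal run, as long as all measurements so far are typical:*

1. *$|\log(\pi/B_R)|\le1/\Lambda$ on $K$.*
2. *Each state $s$ selected in step 3 has $d_R(s)\ge\tau/6$.*
3. *At step 4, let $d$ be the occupancy measure of $\pi$ from $\mu$. For every $f:S\to[0,1]$,*

$$d\cdot f\le3\,d_R\cdot f+CN\tau\qquad\text{and}\qquad d_R\cdot f\le3\,d\cdot f+CN\tau.$$

*Proof.* The occupancy measure in step 3(a) gives weight at least 1 to $s$. So (5) and Lemma 3 bound the log-ratio at $s$ by $C(\Lambda^{5/2}\sigma_{\rm c}+\gamma^\Lambda)\le C\Lambda^{-3/2}\le1/\Lambda$. This is part 1.

Consequently, a path with at most $\Lambda$ actions, all taken in $K$, has the same probability under $\pi$ and $B_R$ up to a factor $e<3$. Under any policy, an episode has more than $\Lambda$ actions with probability $\lambda^\Lambda\le\tau/2$. Thus if $\mathrm{exit}(s)\ge\tau$, the expert visits $s$ with probability at least $\tau/6$. This is part 2.

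At step 4, an episode of $\pi$ leaves $K$ with probability at most $N\tau$. By the same path comparison, an episode of the expert does so with probability at most $3N\tau+\tau$. Episodes that stay in $K$ and have at most $\Lambda$ actions have probabilities within a factor 3. Part 3 follows by taking the expectation of $f$ at the last state. □

**Theorem 2.** *For every MDP, every $\mu$ and every $R\in[-1,1]^S$:*

1. *The output of `Linearize` on $m$ episodes is within total variation distance $\epsilon$ of the ideal transcript.*
2. *If $Y_{\rm f}$ comes from the ideal run, then $n$ episodes of `Decode`$(Y_{\rm f})$ are within total variation distance $\epsilon$ of $n$ episodes of the expert.*

*Proof.* Some measurement is atypical with probability at most $2(N+1)Nk\,e^{-\Lambda^2/2}\le C/\Lambda$. It suffices to bound both distances by $C/\Lambda$.

*Part 1.* By Lemma 2 and Markov's inequality, with probability at least $1-C/\Lambda$ the data satisfy $\sum_sd_R(s)|\Delta|(s)^2\le\Lambda^2/m$. Fix such data. Since $|\Delta|\le C$ and $\theta\ge1$,

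$$\|\Delta\|_{d_R}^{2\theta}\le C\Lambda^2/m.$$

Couple the real and ideal runs one measurement at a time. Suppose that they agree so far and that the ideal run has been typical. They then make the same call `Measure`$(\mu',\pi',\sigma)$, and $\pi'\ge p/3$ by Lemma 4. Let $d$ be the occupancy measure of this call.

By (1), $\gamma\lambda^{-1/(2\theta)}<1$. Summing Lemma 1 over $t$, with $\rho=1$, therefore gives $\|U^{\pi'}[\Delta]\|_d\le C\|\Delta\|_d$. So the means of the two Gaussian outputs differ by at most $C\|\Delta\|_d$ in each of $Nk$ coordinates. The outputs can then be coupled to agree except with probability

$$C\sqrt\Lambda\,\|\Delta\|_d/\sigma. \tag{6}$$

For a call at a state $s$ in step 3,

$$\|\Delta\|_d^{2\theta}=\sum_t\lambda^t\big((T^{\pi_0})^t|\Delta|^{2\theta}\big)(s).$$

The $t$-th term is at most $C\lambda^t$. Because $\pi_0\le e^{\alpha W}B_R$, inequality (2) and part 2 of Lemma 4 show that it is also at most

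$$e^{\alpha Wt}\,\frac{\|\Delta\|_{d_R}^{2\theta}}{d_R(s)}\le Ce^{\alpha Wt}\,\frac{\Lambda^2}{m\tau}.$$

Take the geometric mean of these two bounds with weights $1-\delta$ and $\delta$. The resulting series converges by the choice of $\delta$, so

$$\|\Delta\|_d^{2\theta}\le C\big(\Lambda^2/(m\tau)\big)^\delta\le C\Lambda^{-14\theta}.$$

Hence (6) is at most $C\Lambda^{-5/2}$ for each of these calls, and there are at most $N$ of them.

For the call in step 4, part 3 of Lemma 4 gives

$$\|\Delta\|_d^{2\theta}\le C(\Lambda^2/m+N\tau)\le C\Lambda\tau=C(\sigma_{\rm f}/\Lambda^2)^{2\theta}.$$

Hence (6) is at most $C\Lambda^{-3/2}$. Adding the failure probabilities proves part 1.

*Part 2.* Fix a typical ideal transcript. Let $u$ and $\hat B$ be the error and the policy obtained from $Y_{\rm f}$. By (5) and part 3 of Lemma 4,

$$\|u\|_{d_R}\le C\big(\sigma_{\rm f}\Lambda^{3/2}+(N\tau)^{1/(2\theta)}\big)\le C\sigma_{\rm f}\Lambda^{3/2}.$$

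Put $f=\log(\hat B/B_R)$. Lemma 3 gives $\|f\|_{d_R}\le C\Lambda^{-3/2}n^{-1/2}$. At each state, Hoeffding's lemma gives

$$\mathrm{KL}\big(B_R(\cdot\mid s)\,\|\,\hat B(\cdot\mid s)\big)=\log E_{B_R}e^{f}-E_{B_R}f\le\tfrac12|f|(s)^2.$$

By the chain rule and Hölder's inequality, the divergence between $n$ episodes of the two policies is at most

$$\frac n2\sum_sd_R(s)|f|(s)^2\le Cn\|f\|_{d_R}^2\le C\Lambda^{-3}.$$

Apply Pinsker's inequality and average over transcripts. □

## 5 Inference

Theorem 2 holds for each $R$ separately, so it applies to any prior and any bounded loss. For admissible priors, the remaining regression problem is solved by the following result.

**Lemma 5** ([Applegate and Kannan, 1991]). *Let $F$ be convex and $L$-Lipschitz on $[-1,1]^D$, and given by an evaluation oracle. The density proportional to $e^{-F}$ can be sampled within total variation distance $\eta$ in time polynomial in $D$, $L$ and $1/\eta$.*

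### 5.1 Reward and Apprenticeship Learning

**Theorem 3.** *For admissible priors, a polynomial-time algorithm computes from $n^\theta(N\epsilon^{-1}\log 2n)^{O(1)}$ episodes an estimate $\hat R$ with the following properties. For every $\nu$, the expected reward loss of $\hat R$ is at most $\mathrm{OPT}(n)+\epsilon$. For every $\nu$ and every apprentice environment, the expected policy loss of an optimal policy for $\hat R$ is at most $\mathrm{OPT}(n)+\epsilon$.*

*Proof.* Run `Linearize` and treat its output as an ideal transcript. In the ideal run, the negative log-posterior of $w$ is, up to a constant,

$$F(w)+\sum_i\frac{\|Y_i-M_i\Phi w\|_2^2}{2\sigma_i^2}.$$

This function is convex. The rows of each $M_i$ have $\ell_1$ norm at most $C$, so the entries of a typical transcript are bounded by a constant. If some entry exceeds that constant, return $\hat R=0$. Otherwise the function has a polynomial Lipschitz constant. Averaging polynomially many samples from Lemma 5 then gives $\hat R$ with $E\|\hat R-\bar R\|_\infty\le\epsilon$, where $\bar R$ is the posterior mean.

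Suppose first that the transcript really is ideal. The posterior reward loss is minimized by $\bar R$. Since $V^\pi[R]$ is linear in $R$, the posterior policy loss is minimized by an optimal policy for $\bar R$, as Ramachandran and Amir observed. Using $\hat R$ in place of $\bar R$ adds at most $C\|\hat R-\bar R\|_\infty$ to either loss. So our decision is within $C\epsilon$ of the best rule based on the transcript.

One such rule generates $n$ episodes from `Decode`$(Y_{\rm f})$ and applies exact BIRL to them. By part 2 of Theorem 2, its expected loss is at most $\mathrm{OPT}(n)+C\epsilon$. By part 1, passing to the real transcript changes our expected loss by at most $C\epsilon$. Finally, rescale $\epsilon$. □

### 5.2 Experts Who Anticipate Their Mistakes

The maximum causal entropy expert [Ziebart *et al.*, 2010] follows (3) with $Q^*$ replaced by the *soft* Q-function, whose Bellman equation uses $V=\alpha^{-1}\log\sum_ae^{\alpha Q}$. This expert plans with the policy that it actually executes, and the factor $k$ disappears.

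**Theorem 4.** *For this expert, if $\lambda>\gamma^2$, then Theorems 2 and 3 hold with $n\Lambda^{O(1)}$ episodes.*

*Proof.* The soft Q-function of $r$ is the maximum over $\pi'$ of $Q^{\pi'}[r]$ plus an entropy bonus independent of $r$. The maximum is attained by the corresponding Boltzmann policy. The soft Q-function responds to shaping as $Q^*$ does, and it is constant for $r=0$. Hence $B_R\ge p$ still holds, and $G_R=\alpha^{-1}\log B_R$ is a shaping of $R$.

Use $\hat G=\alpha^{-1}\log\beta$, and use the soft Q-function in `Decode`. Lemma 3 holds with $B_R$ in the role of $\pi^*$, so the analysis of step 3 is unchanged. In step 4 and in the definition of $\tau$, replace $2\theta$ by 2. Bound (6) remains valid because $\gamma^2<\lambda$. Lemma 3 remains valid for $d'=d_R$ because Lemma 1 now applies with $\rho=1$. The rest of the proofs is the same, and now $m=n\Lambda^{O(1)}$. □

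## 6 Lower Bounds

We use the following cryptographic result.

**Lemma 6** ([Haitner *et al.*, 2013], building on [Applebaum *et al.*, 2006]). *If there is a one-way function in uniform $\mathrm{NC}^1$, then there is a pseudorandom generator in which each output bit depends on a constant number of input bits.*

Take $\kappa$ independent copies at security parameter $\kappa$. This gives a map $g:\{\pm1\}^{J_0}\to\{\pm1\}^J$ with $J\ge J_0+\kappa$, of constant locality and constructible in time polynomial in $\kappa$. By a hybrid argument, no polynomial-time test distinguishes its output from a uniform string with non-negligible advantage. Limits below are taken as $\kappa\to\infty$.

### 6.1 Hiding a Reward behind a Lock

**Theorem 5.** *Assume the hypothesis of Lemma 6, and let $k\gamma^2>\lambda$. For all constants $c\ge0$ and $0\le t<\theta$, there are MDPs, admissible priors and sample sizes $n$, all of size polynomial in $\kappa$, such that:*

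1. *For the policy loss with uniform $\nu$, $\mathrm{OPT}(n)=o(1)$. Every polynomial-time learner with $N^cn^t$ episodes has expected loss at least $\gamma/3-o(1)$.*
2. *For the reward loss at one designated state, $\mathrm{OPT}(n)\le2/9+o(1)$. Every such learner has expected loss at least $1/3-o(1)$.*

The values $\gamma/3$ and $1/3$ are, in the limit, the losses obtained by ignoring the expert altogether.

*Proof.* **The bits.** Let $x$ consist of a mask bit $x_0$, a secret bit $x_1$, a seed of $J_0$ bits, and $J$ filler bits, all in $\{\pm1\}$. For $j\le J$, let $f_j(x)$ be the $j$-th bit of $g(\text{seed})$ if $x_1=+1$, and the $j$-th filler bit otherwise. Each $f_j$ depends only on a set $I_j$ of indices not containing 0. Pad these sets to a common constant size $q$. Put $y_j=x_0f_j(x)$.

**The prior.** For each index $i$ there are two states $z_i^+$ and $z_i^-$. Their rewards are independent and uniform on $[-1,1]$, and all other rewards are zero. We define the bits $x_i$ from the rewards by

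$$R(z_i^v)=b_i+v\,x_ih_i,\qquad v=\pm1,\quad h_i\ge0.$$

By symmetry, $x$ is uniform and independent of $(b,h)$, and $E[b_i\mid h,x]=0$. Also $Eh_i=1/3$ and $\Pr(h_i<a)\le2a$.

**The MDP.** Let $\eta=1/(\kappa J)$ and $\ell=\lceil c_1\log\kappa\rceil$, for a constant $c_1$ chosen below. Put $L=\ell+q+2$. Episodes start uniformly at one of the states $o_1,\dots,o_J$, which have depth 0. For each $j$ there are the following states.

- *Two locks*, labelled $v=\pm1$, each a chain of states at depths $1,\dots,\ell$. At $o_j$, action 1 enters lock $+1$, and all other actions enter lock $-1$. In a lock, action 1 advances, and any other action moves to the bypass state of the next depth.
- *A binary tree* following each lock, with root at depth $\ell+1$ and leaves at depth $L-1$. Its $q$ decisions choose an assignment $\chi\in\{\pm1\}^{I_j}$, with action 1 meaning $+1$ and the others $-1$. From leaf $\chi$ behind lock $v$, every action leads to $z_i^{\chi_i}$ with probability $(1-\eta)/q$ for each $i\in I_j$, and to $z_0^{vf_j(\chi)}$ with probability $\eta$.
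- *A bypass*, which is a chain at depths $2,\dots,L-1$ along which every action advances. Its last state picks an index $i$ with the same probabilities as a leaf, and moves to $z_i^+$ or $z_i^-$ with equal probability.

Every $z$-state leads to an absorbing sink. Finally, add identical *test states*, $\kappa$ times as many as all other states together. At a test state, action 1 leads to $z_1^+$ and the other actions lead to $z_1^-$. The expert never visits the test states. The designated state in part 2 is $z_1^+$.

**The expert's behaviour.** Let $\mathcal E$ be the event that $h_i\ge4q\eta$ for all $i$. It has probability $1-O(1/\kappa)$. Put $\bar b_j=\frac{1-\eta}q\sum_{i\in I_j}b_i+\eta b_0$. The value of leaf $\chi$ behind lock $v$ is

$$\gamma\Big(\bar b_j+\frac{1-\eta}{q}\sum_{i\in I_j}\chi_ix_ih_i+\eta\,v\,f_j(\chi)\,x_0h_0\Big).$$

On $\mathcal E$, departing from $\chi=x|_{I_j}$ lowers the middle term by at least $4\eta$ and raises the last by at most $2\eta$. So the best leaf is $x|_{I_j}$. Its value is $\gamma(\bar b_j+H_{j,v})$, where

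$$H_{j,v}=\frac{1-\eta}q\sum_{i\in I_j}h_i+\eta\,v\,y_jh_0\in(0,1].$$

By backward induction, the optimal value at depth $i$ is $\gamma^{L-i}\bar b_j$ on the bypass and $\gamma^{L-i}(\bar b_j+H_{j,v})$ in lock $v$. Hence the $Q^*$-value of action 1, minus that of any other action, equals

$$\gamma^{L-i}H_{j,v}\ \text{ at depth $i$ of a lock},\qquad 2\gamma^L\eta\,y_jh_0\ \text{ at }o_j. \tag{7}$$

On the bypass, at the $z$-states and at the sink, the expert acts uniformly.

Two facts follow on $\mathcal E$. First, at every reachable state outside the trees, the expert's policy is an explicit function of $(h,y)$. Second, an episode enters a tree with probability at most

$$\prod_{i=1}^{\ell}\frac{\lambda\,e^{\alpha\gamma^{L-i}}}{k}\le C(\lambda/k)^\ell=C\gamma^{2\theta\ell}. \tag{8}$$

**Exact inference succeeds.** Let $n=\lceil\kappa J\gamma^{-2\ell}\eta^{-4}\rceil$. On $\mathcal E$, (7) shows that $B_R(1\mid o_j)-1/k$ has sign $y_j$ and size $\Omega(\gamma^\ell\eta^2)$. With probability $1-o(1)$, at least $n/(2J)$ episodes start at each $o_j$. By Hoeffding's inequality, their first actions then reveal all of $y$, except with probability $Je^{-\Omega(\kappa)}$.

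Guess $\hat x_1=+1$ if $y$ or $-y$ lies in the image of $g$, and $\hat x_1=-1$ otherwise. A uniform string passes this test with probability at most $2^{1-\kappa}$. So $\hat x_1=x_1$ with probability $1-o(1)$. Acting on this guess at the test states gives policy loss $o(1)$. Estimating $R(z_1^+)$ by $\hat x_1/3$ gives squared loss $\frac13-\frac29+\frac19+o(1)=\frac29+o(1)$.

**Efficient inference fails.** Let $m\le N^cn^t$. We have $N\le\kappa^{O(1)}\ell$ and $n\le\kappa^{O(1)}\gamma^{-2\ell}$, with exponents independent of $c_1$. By (8), on $\mathcal E$ the probability that any of $m$ episodes enters a tree is at most

$$\kappa^{O(1)}\ell^c\gamma^{2\ell(\theta-t)}.$$

Choose $c_1$ so that this is $o(1)$. Both $n$ and $m$ remain polynomial in $\kappa$.

Using (7), a simulator that knows only $(h,y)$ can now generate the episodes. It gives up if $\mathcal E$ fails or a tree is entered. Its output can be coupled to equal the real data with probability $1-o(1)$.

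Let $\psi\in[-1,1]$ be computed in polynomial time from $h$ and the episodes. We claim that

$$E[x_1\psi]=o(1),\qquad E[b_1\psi]=o(1). \tag{9}$$

It suffices to prove this for simulated episodes. The second expectation is then zero, because $E[b_1\mid h,x]=0$. For the first, consider the following test of a string $y'$. Draw $x_0$ and $h$, run the simulator on $(h,x_0y')$, compute $\psi$, and accept with probability $(1+\psi)/2$. An output of $g$ reproduces the case $x_1=+1$, and a uniform string reproduces the case $x_1=-1$. The advantage of this test is therefore $|E[x_1\psi]|$, which must be negligible.

Given a learner's policy $\pi$, let $\psi$ be the average of $2\pi(1\mid s)-1$ over the test states. The average loss on those states is $\gamma h_1(1-x_1\psi)$. By (9), applied to $h_1\psi$, its expectation is $\gamma/3-o(1)$.

Given instead an estimate $\psi$ of $R(z_1^+)=b_1+x_1h_1$, (9) gives $E[R(z_1^+)\psi]=o(1)$. The squared loss is therefore at least $E[R(z_1^+)^2]-o(1)=1/3-o(1)$. □

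*Proof of the lower bound in Theorem 1.* If $\theta>1$, apply Theorem 5 with a fixed $\epsilon<\min(\gamma/3,1/9)$.

If $\theta=1$, the obstacle is statistical. Keep only $z_1^\pm$, the sink, one test state and one start state. Put $\nu$ on the test state for the policy loss, and on $z_1^+$ for the reward loss. The start state behaves like a test state with probability $\zeta$, and otherwise leads to the sink. Given $t<t'<1$ with $t'>0$, put $n=\lceil\zeta^{-2/t'}\rceil$ and let $\zeta\to0$.

Since $n\zeta^2\to\infty$, $n$ episodes reveal $x_1$ with probability $1-o(1)$. Each episode has divergence $O(\zeta^2)$ from an episode of $\pi_0$. So $O(n^t)$ episodes are within $o(1)$ in total variation of data independent of $R$. The same gaps in loss follow. □

### 6.2 The Uniform Prior

The construction above uses rewards known to be zero. Hardness persists under the uniform prior on the whole cube, for which `PolicyWalk` was analysed.

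**Theorem 6.** *Assume the hypothesis of Lemma 6, and let $k\gamma^2>\lambda$. For $1\le t<\theta$, Theorem 5 holds with $c=0$ for the uniform prior on $[-1,1]^S$. Moreover, no polynomial-time algorithm samples the posterior for this prior within expected total variation distance $1/3$, even on data generated by the model.*

*Proof.* Take the construction for $c=0$ and $m=\lceil n^t\rceil$. Replace every state other than the $z$-states by $\kappa^3m^2$ copies. Each start at a state, and each transition into it, now selects a uniformly random copy.

Let $\tilde R$ be the reward on the original MDP obtained by averaging over copies. Averaging the Bellman equation over copies shows that the average optimal value is $V^*[\tilde R]$. A state's own reward does not affect its action probabilities. So at each copy of $s$, the expert plays $B_{\tilde R}(\cdot\mid s)$.

By Hoeffding's inequality, with probability $1-o(1)$ we have $|\tilde R|\le1/(\kappa m)$ away from the $z$-states. Replacing these averages by zero changes each action probability by at most $C/(\kappa m)$. It therefore changes the law of $m$ episodes by $O(1/\kappa)$. The labels of the copies are independent and uniform. Both halves of the proof of Theorem 5 thus carry over, including (9).

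The guess $\hat x_1$ agrees with the true secret with probability $1-o(1)$. Jointly with the data, a posterior sample has the same law as $R$, so $\hat x_1$ also agrees with the secret of that sample with probability $1-o(1)$. A sampler with error $1/3$ would therefore recover $x_1$ with probability $2/3-o(1)$, contradicting (9). □

For any $k$, $\gamma$ and $\alpha$, we may choose $\lambda<k\gamma^2$. Under our assumption, then, neither `PolicyWalk` nor any replacement can sample all BIRL posteriors in polynomial time once rewards have constant size.

## 7 Related Work

Algorithms for IRL go back to [Ng and Russell, 2000], and the model used here is due to [Ramachandran and Amir, 2007]. Later Bayesian methods use variational approximations [Chan and van der Schaar, 2021; Bajgar *et al.*, 2026] or sample in value space [Bajgar *et al.*, 2024]. To our knowledge, none comes with a polynomial-time guarantee of near-optimal Bayes loss. Frequentist sample bounds are known for feasible reward sets [Metelli *et al.*, 2023] and, without coverage assumptions, for entropy-regularized IRL [Schlaginhaufen and Kamgarpour, 2026]. These bounds do not compare the learner with exact inference under a given prior.

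Several ingredients of Section 4 are borrowed. The inversion (4) adapts that of [Hotz and Miller, 1993], which also underlies [Cao *et al.*, 2021] and the regression method of [van der Laan *et al.*, 2025]. Comparing experiments by simulation is due to Blackwell and to [Le Cam, 1964]. Lemma 1 is a concentrability bound in the style of [Munos, 2007]. The growing set $K$ follows [Kearns and Singh, 2002], and pessimistic decoding is familiar from offline reinforcement learning [Jin *et al.*, 2021].

Trade-offs between samples and time were studied by [Decatur *et al.*, 1999], and [Daniely and Vardi, 2021] derived hardness of learning from local generators. Combination locks are a standard device in exploration lower bounds. The computational gaps in reinforcement learning shown by [Kane *et al.*, 2022] and [Golowich *et al.*, 2024] concern exponentially large state or observation spaces, whereas our MDPs are explicit tables. Hardness of Bayesian decisions for signals generated by arbitrary circuits is studied in [Liu, 2026]. As $\lambda\to1$, our threshold takes the form $k\gamma^2=1$ known from branching processes [Kesten and Stigum, 1966].

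## 8 Conclusions and Future Work

We have shown that an efficient learner can match exact BIRL by using more data, and we have identified the exponent of that trade. For $\lambda=\gamma$, it exceeds 1 exactly when $\gamma>1/k$, while it stays at 1 for an expert who anticipates its own mistakes. The choice between the two standard noise models thus has a computational consequence. Our bounds are worst-case over MDPs, and the algorithm's polynomial factors are far from practical. Some questions remain:

1. When $k\gamma^2<\lambda$, is any extra data needed? Our factor $(N/\epsilon)^{O(1)}$ has a degree that grows with $\alpha$.
2. What is the exact joint dependence on $N$ and $n$ for independent uniform rewards? Theorem 6 rules out $n^t$ episodes for $t<\theta$, but not $N^cn^t$.
3. For rewards with $D$ features, can the factor polynomial in $N$ be replaced by one polynomial in $D$?

## References

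[Applebaum *et al.*, 2006] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography in NC⁰. *SIAM J. Comput.*, 36:845–888, 2006.

[Applegate and Kannan, 1991] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. In *STOC*, 1991.

[Bajgar *et al.*, 2024] O. Bajgar, A. Abate, K. Gatsis, and M. Osborne. Walking the values in Bayesian inverse reinforcement learning. In *UAI*, 2024.

[Bajgar *et al.*, 2026] O. Bajgar, P. Tisnikar, A. Abate, K. Gatsis, and M. Osborne. Q-based variational inverse reinforcement learning. arXiv:2608.16888, 2026.

[Cao *et al.*, 2021] H. Cao, S. N. Cohen, and L. Szpruch. Identifiability in inverse reinforcement learning. In *NeurIPS*, 2021.

[Chan and van der Schaar, 2021] A. J. Chan and M. van der Schaar. Scalable Bayesian inverse reinforcement learning. In *ICLR*, 2021.

[Daniely and Vardi, 2021] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

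[Decatur *et al.*, 1999] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 29, 1999.

[Golowich *et al.*, 2024] N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

[Haitner *et al.*, 2013] I. Haitner, O. Reingold, and S. Vadhan. Efficiency improvements in constructing pseudorandom generators from one-way functions. *SIAM J. Comput.*, 42(3):1405–1430, 2013.

[Hotz and Miller, 1993] V. J. Hotz and R. A. Miller. Conditional choice probabilities and the estimation of dynamic models. *Rev. Econ. Stud.*, 60, 1993.

[Jin *et al.*, 2021] Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? In *ICML*, 2021.

[Kane *et al.*, 2022] D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

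[Kearns and Singh, 2002] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

[Kesten and Stigum, 1966] H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 37, 1966.

[Le Cam, 1964] L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 35, 1964.

[Liu, 2026] Y. Liu. On the complexity of Bayesian signal processing. arXiv:2608.29840, 2026.

[Metelli *et al.*, 2023] A. M. Metelli, F. Lazzati, and M. Restelli. Towards theoretical understanding of inverse reinforcement learning. In *ICML*, 2023.

[Munos, 2007] R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM J. Control Optim.*, 46, 2007.

[Ng and Russell, 2000] A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. In *ICML*, 2000.

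[Ng *et al.*, 1999] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. In *ICML*, 1999.

[Ramachandran and Amir, 2007] D. Ramachandran and E. Amir. Bayesian inverse reinforcement learning. In *IJCAI*, 2007.

[Schlaginhaufen and Kamgarpour, 2026] A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[van der Laan *et al.*, 2025] L. van der Laan, N. Kallus, and A. Bibaut. Inverse reinforcement learning with just classification and a few regressions. arXiv:2509.21172, 2025.

[Ziebart *et al.*, 2010] B. D. Ziebart, J. A. Bagnell, and A. K. Dey. Modeling interaction via the principle of maximum causal entropy. In *ICML*, 2010.
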